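\documentclass[12pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\\}

\title{Sharp Identification Rates in the Number of\\ Nonlinear Measurements of a Latent Regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the identified set for the coefficient on a latent regressor shrinks with the number $S$ of noisy measurements. Each source reports an unknown monotone function of the regressor plus a homoskedastic error, and the average of these functions fixes the latent scale. Relative to the loadings, true scores are bounded by $L\ge2$ and $k$th derivatives, $k\ge2$, are bounded by $B\le1$. Suppose that, given the regressor, any $t$ source errors are independent and each is independent of the outcome error. For fixed $t\ge2$, the worst-case relative width of the identified set then has exact order $B^2S^{-2k\lfloor t/2\rfloor-1}$. With mutually independent source errors it is $B^24^{-kS}$, up to powers of $S$. An explicit interval attains these rates, and the lower bounds hold for the full distribution of the data. If $t$-wise independence also covers the outcome error, the coefficient is always point identified when $t>2L^2+1$ and can fail to be when $t\le L^2/9$. For $t\le3$, under bounds on the coefficient, the loadings and the fourth moments, the minimax estimation error from $n$ observations has order $n^{-1/2}+B^2S^{-2k-1}$.
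\end{abstract}

\section{Introduction}

Researchers who study artificial intelligence and the labor market can choose from a growing list of occupational exposure scores, and each new language model adds one at little cost. Many of these scores rank occupations in roughly the same way, but they are noisy and are not linear transformations of one another. The same is true of test items and of machine annotations of text. An analyst in this position needs to know how much another source would reveal about the regression coefficient of interest.

Ogut and Yin (2026) supply a model in which that question can be asked. Each source applies its own unknown function to a latent regressor, and the latent scale is chosen so that the average function is linear. They bound the coefficient by an interval whose width is quadratic in a curvature bound $B$. That width does not depend on the number of sources, and they claim sharpness only relative to $B$ and two moments of the latent variable. They also stress that their argument uses orthogonal errors, whereas latent-class methods use independent ones. It remains to determine what the full distribution of the data reveals, what is gained from more sources, and what is lost by giving up independence.

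The main result answers these questions for the worst case over the model. Suppose that true scores are bounded and monotone, errors are homoskedastic, and the $k$th derivative of each measurement function is at most $B\le1$ times its loading. Suppose also that any $t$ of the $S$ source errors are independent given the latent regressor. Under the assumptions of Section 2, and for fixed $t,k\ge2$, the largest possible relative width of the identified set has exact order
\[
B^2\,S^{-2k\lfloor t/2\rfloor-1}.
\]
With bounded second derivatives this is $B^2S^{-5}$ under pairwise independence and $B^2S^{-9}$ under four-wise independence. Under mutual independence it is $B^216^{-S}$, up to powers of $S$. The first of these rates is attained by a single eigenvalue computed from the covariance matrix, and attaining it requires only uncorrelated errors.

The exponent has a geometric explanation. The scale normalization ties every error variance to the coefficient. A smaller coefficient can fit the same data only if the measurement functions absorb some of the noise in every source. The curve that they trace must then imitate $t$-wise independent noise in $S$ dimensions, which takes about $S^{\lfloor t/2\rfloor}$ distinct patterns. A smooth curve can pass through that many patterns only with amplitude $BS^{-k\lfloor t/2\rfloor}$. The effect on the coefficient is the square of this amplitude divided by $S$.

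Three further results mark the limits of this rate. Homoskedasticity is essential: without it, even mutual independence leaves a width that is polynomial in $1/S$. If the outcome error is included in the independence assumption, point identification is guaranteed once $t$ exceeds a threshold of order $L^2$, where $L$ bounds the standardized true scores. Finally, for $t\le3$ we obtain the minimax estimation rate jointly in the sample size and the number of sources.

Apart from Ogut and Yin, the nearest work concerns identification as the number of measurements grows. Douglas (2001) and Williams (2019) establish identification in the limit for nonparametric models with binary measurements. Cui and Xu (2026) bound the diameter of the identified set by $C\exp\{-c(\log S)^2\}$ when the measurements are binary and mutually independent and have a known analytic link. Here the links are unknown, independence may be partial, and the upper bounds are matched by lower bounds. We know of no earlier result that determines the rate as a function of smoothness and the order of independence. Section 3.5 credits the tools that we use.

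Section 2 states the model, Section 3 gives the identification results, Section 4 treats estimation, and Section 5 concludes. All proofs are in Appendix A.

\section{The Multi-Source Measurement Model}

\subsection{Setup}

The analyst observes an outcome $Y$ and $S\ge2$ measurements of a scalar latent variable $E$:
\begin{equation}
Y=\beta E+\varepsilon,\qquad M_s=\mu_s(E)+U_s,\qquad s=1,\dots,S.
\end{equation}
The observed variables are centered, and there are no controls. We call $T_s=\mu_s(E)$ the true score of source $s$ and $c_s=\Cov(T_s,E)$ its loading. A subscript $+$ denotes a sum over sources, as in $c_+=\sum_sc_s$. A set subscript denotes a product, as in $M_I=\prod_{s\in I}M_s$.

\subsection{Assumptions}

Fix integers $k\ge2$ and $2\le t\le S+1$, and constants $B>0$ and $L\ge2$.

\head{Assumption 1. Latent normalization.}
$\Ex[E]=0$ and $\Ex[E^2]=1$. The loadings and $\beta$ are positive, and $\sum_s\mu_s(e)=c_+e$ for all $e$.

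\head{Assumption 2. Measurement error.}
The errors $\varepsilon,U_1,\dots,U_S$ have finite variances. Conditionally on $E$: (a) each error has mean zero; (b) $U_s$ has a variance $\sigma_s^2$ that does not depend on $E$; (c) every set of at most $t$ source errors is independent, and $\varepsilon$ is independent of each single $U_s$.

\head{Assumption 3. Bounded monotone measurement.}
Each $\mu_s$ is nondecreasing, and $|T_s|\le Lc_s$ almost surely.

\head{Assumption 4. Relative smoothness.}
Each $\mu_s$ is $k$ times continuously differentiable, with $|\mu_s^{(k)}|\le Bc_s$ on $[-L,L]$.

\medskip
The next assumption is imposed only where stated.

\head{Assumption 5. Joint independence with the outcome error.}
Conditionally on $E$, every set of at most $t$ of the errors $\varepsilon,U_1,\dots,U_S$ is independent.

\subsection{Discussion of the assumptions}

Assumption 1 is the consensus normalization of Ogut and Yin. Taking $\beta>0$ loses nothing, because $\Cov(Y,M_+)=\beta c_+$ reveals the sign of $\beta$ and whether it is zero. Assumptions 1 and 3 imply $|E|\le L$.

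Homoskedasticity is also their assumption, and like them we restrict the outcome error one source at a time. We depart from their model in three ways. True scores are bounded. Smoothness is measured by the supremum of one derivative, relative to a loading defined by a covariance. Their mean-independence condition is replaced by a scale indexed by $t$, which runs from pairwise independence at $t=2$ to mutual independence at $t=S+1$. Apart from its first two moments, the distribution of a source error may depend on $E$, so discrete ratings are allowed.

\subsection{Worst-case width}

Two models are observationally equivalent if they give the same distribution to $(Y,M_1,\dots,M_S)$. Define
\[
W=\sup\,(1-\beta'/\beta),
\]
where $\beta$ and $\beta'$ are the coefficients of two observationally equivalent models that satisfy Assumptions 1 through 4 with the given $(S,t,k,B,L)$. Thus $W$ is the largest relative width of a sharp identified set. Define $W^*$ in the same way with Assumption 5 added, so that $W^*\le W$.

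\section{Identification}

\subsection{Population moments}

Let $v_s=\Cov(Y,M_s)$. A candidate coefficient $b>0$ implies the error variances
\[
\tau_s(b)=\Cov(M_s,M_+)-v_sv_+/b^2 .
\]
Put $d=\lfloor t/2\rfloor$ and $D=\sum_{j\le d}\binom Sj$. Let $\Gamma_d(b)$ be the $D\times D$ matrix, indexed by sets $I,J$ of at most $d$ sources, with entries
\begin{equation}
\Gamma_d(b)_{IJ}=\Ex\Big[M_{I\triangle J}\prod_{s\in I\cap J}\{M_s^2-\tau_s(b)\}\Big],
\end{equation}
where $\triangle$ is the symmetric difference. Define
\[
\beta_d=\sup\{b>0:\Gamma_d(b)\text{ is positive semidefinite}\}.
\]
This number depends only on observed moments of order at most $2d$.

\head{Proposition 1. Corrected moments.}
Suppose Assumptions 1 through 3 hold. Then
\begin{equation}
\tau_s(b)=\sigma_s^2+c_sc_+(1-\beta^2/b^2),\qquad \Gamma_d(\beta)_{IJ}=\Ex[T_IT_J]. \label{eq:tau}
\end{equation}
Consequently $\beta\le\beta_d\le\dots\le\beta_1$.

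\subsection{An interval for the coefficient}

The first theorem shows that $\beta$ must lie close to this upper bound.

\head{Theorem 1. Bounds with any number of sources.}
Suppose Assumptions 1 through 3 hold.

(a) If Assumption 4 holds and $D\ge2dk$, then
\begin{equation}
0\le1-\frac{\beta^2}{\beta_d^2}\le\Delta:=\frac{8d^2}{S+1}\Big(\frac{B}{k!}\Big)^2\Big(\frac{4dkL}{D}\Big)^{2k}. \label{eq:main}
\end{equation}
In particular $W\le\Delta$, and $\beta\in[\beta_d\sqrt{1-\Delta},\,\beta_d]$ whenever $\Delta<1$.

(b) Without Assumption 4, and with $w=\min_sv_s/v_+$,
\[
0\le1-\frac{\beta^2}{\beta_d^2}\le\frac{72\,d^2L^2}{(S+1)\,w\,D^2}.
\]

\medskip
Neither bound has a remainder term. Part (a) places no restriction on the relative sizes of the loadings or on the error variances. Part (b) shows that monotonicity can stand in for a curvature bound: with comparable loadings and fixed $t$, it gives a width of order at most $S^{-2d}$.

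For $d=1$ the endpoint has a closed form. Write $\sigma_{su}=\Cov(M_s,M_u)$ and define the $S\times S$ matrix $H$ by
\begin{equation}
H_{su}=-\frac{\sigma_{su}}{v_+\sqrt{v_sv_u}}\quad(s\ne u),\qquad H_{ss}=\frac{\sum_{u\ne s}\sigma_{su}}{v_+v_s}. \label{eq:H}
\end{equation}
For a partition of the sources into two groups with averages $\bar M_1$ and $\bar M_2$, the symmetric estimand of Ogut and Yin is given by $\beta_{sym}^2=\Cov(Y,\bar M_1)\Cov(Y,\bar M_2)/\Cov(\bar M_1,\bar M_2)$.

\head{Corollary 1. Uncorrelated errors.}
Suppose Assumptions 1 and 3 hold, and the errors have finite variances, have mean zero given $E$, and are uncorrelated. Then $\beta_1^{-2}$ is the largest eigenvalue of $H$, and $\beta\le\beta_1\le\beta_{sym}$ for every partition. If Assumption 4 holds with $k=2$, then for each integer $1\le N<S$,
\[
1-\frac{\beta^2}{\beta_1^2}\le\frac{B^2L^4}{4N^4(S-N)} .
\]

\medskip
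With $S=5$, $L=2$ and $B=0.415$, the resulting interval has relative length below $0.14$ percent. The five-source interval of Ogut and Yin has relative length $2.46$ percent. This comparison is only illustrative, because their value $0.415$ comes from a quadratic fit and does not estimate a supremum.

\subsection{The exact order of the identified set}

The next two theorems show that no other use of the data improves on the rate in Theorem 1(a), up to constants for fixed $t$ and up to powers of $S$ under mutual independence.

\head{Theorem 2. Fixed order of independence.}
There are constants $c,C>0$, depending only on $(t,k,L)$, such that for all $B\le1$ and $S\ge kt$,
\begin{equation}
c\,B^2S^{-2k\lfloor t/2\rfloor-1}\le W\le C\,B^2S^{-2k\lfloor t/2\rfloor-1}.
\end{equation}
If $L\ge3\sqrt t$, the same bounds hold for $W^*$. The lower bounds do not require $S\ge kt$.

\head{Theorem 3. Mutual independence.}
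Let $t=S+1$, $B\le1$ and $2^{S-1}\ge k(S+1)$. There are constants $c,C>0$, depending only on $k$, such that
\begin{equation}
c\,B^2S^{-4k-1}\,4^{-kS}\le W\le C\,B^2L^{2k}S^{2k+1}\,4^{-kS}.
\end{equation}
If $L\ge3\sqrt{S+1}$, the same bounds hold for $W^*$.

\medskip
Each lower bound comes from two models with exactly the same observed distribution. The outcome is binary and the sources take three values. In the examples for $W$, and in all the examples for Theorem 2, the error variances stay bounded as $S$ grows.

In every pair, one model has exactly linear sources and mutually independent errors. Any curvature diagnostic that vanishes for such models therefore vanishes at a distribution where $\beta$ is not point identified, and it cannot replace $B$ in \eqref{eq:main}. This does not contradict Ogut and Yin, whose additional third-derivative restriction places such perturbations inside their remainder term.

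Ogut and Yin regard homoskedasticity as a condition that can be relaxed. For the faster rates obtained here, it cannot.

\head{Proposition 2. Heteroskedastic errors.}
Let $t=S+1$ and $B\le1$. If Assumption 2(b) is dropped from the definition of $W^*$, then $W^*\ge cB^2S^{-6k-2}$, where $c>0$ depends only on $k$.

\subsection{Point identification}

Assumption 5 makes certain products of the sources valid instruments. For $2\le|I|\le t-1$, let
\[
Z_I=M_I-\sum_{s\in I}\Ex[M_{I\setminus s}]\,M_s .
\]

\head{Theorem 4. Threshold for point identification.}
Suppose Assumptions 1 through 3 and 5 hold. Then, for every such $I$,
\begin{equation}
\beta^2\Cov(M_+,Z_I)=v_+\Cov(Y,Z_I). \label{eq:iv}
\end{equation}
If $t>2L^2+1$, then $\Cov(Y,Z_I)\ne0$ for some $I$, so $\beta$ is point identified without any smoothness assumption. If $t\le L^2/9$, then $W^*>0$ for every $k$ and every $B>0$.

\medskip
Thus, when all errors are mutually independent and homoskedastic, the number of sources needed to guarantee point identification has order $L^2$. Below the threshold, \eqref{eq:iv} still identifies $\beta$ whenever some instrument is relevant. The lower bounds for $W^*$ therefore concern distributions at which all these instruments are irrelevant, as they are for linear measurements of a normal regressor.

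\subsection{Relation to existing identification frameworks}

Bounding error variances by positive semidefiniteness is classical in linear models. It underlies the bounds of Klepper and Leamer (1984) and the greatest lower bound to reliability of Jackson and Agunwamba (1977). Lindsay (1989) recovers a Gaussian noise variance as the first point at which a corrected moment matrix becomes singular, and Usevich and Markovsky (2016) study this device for data near an algebraic hypersurface. Our $\beta_d$ adapts it. The new step is to bound its error when the signal lies on a curve that is merely smooth. That step combines piecewise polynomial approximation, familiar from work on nonlinear factor models (Udell and Townsend, 2019; Feng, 2023), with a quantitative form of the dimension count behind Rao's (1947) bound for orthogonal arrays.

The lower bounds use the coding construction of Alon, Babai and Itai (1986), Prouhet's sign sequence, Gaussian quadrature (Golub and Welsch, 1969), and a truncated Hoeffding (1948) decomposition. Equation \eqref{eq:iv} belongs to the higher-moment methods of Geary (1942) and Lewbel (1997), whose failure under normality reflects the theorem of Reiers{\o}l (1950). Theorem 4 adds that bounded monotone sources force some instrument to be relevant.

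Hu and Schennach (2008) obtain point identification from three conditionally independent variables under injectivity conditions, which Hu (2025) weakens to rank conditions. Allman, Matias and Rhodes (2009) treat a fixed number of latent classes. We assume neither injectivity nor a bound on the number of latent values.

\subsection{Scope of the results}

The rates describe the worst case, and the identified set at a given distribution may be smaller. The lower bounds do not apply if the errors are also assumed to be fully independent of $E$. We do not determine the power of $S$ in Theorem 3 or the constant in the threshold of Theorem 4.

We also do not determine the exact order under the mean-independence assumption of Ogut and Yin. Their assumption implies the error conditions of Corollary 1 and is satisfied by the examples of Theorem 3, so these two results bound it from either side.

\section{Estimation and Inference}

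Suppose there are $n\ge2$ independent and identically distributed observations. Let $\mathcal P$ be the class of models that satisfy Assumptions 1 through 4, have $\beta,c_s\in[1/2,2]$, and have $\Ex[Y^4],\Ex[M_s^4]\le\kappa$, for a fixed $\kappa\ge256$.

Form $\widehat H$ by inserting sample covariances in \eqref{eq:H}, after truncating each $\widehat v_s$ to $[1/4,4]$. Let $\widehat\theta$ be the average of the largest $\lceil S/2\rceil$ eigenvalues of $\widehat H$, truncated to the same interval, and set $\widehat\beta=\widehat\theta^{-1/2}$. Averaging half of the spectrum controls the sampling error uniformly in $S$.

\head{Theorem 5. Minimax rate.}
Let $t\in\{2,3\}$, $B\le1$ and $S\ge2k$, and put $r_{n,S}=n^{-1/2}+B^2S^{-2k-1}$. There are constants $c,C>0$, depending only on $(k,L,\kappa)$, such that
\[
c\,r_{n,S}\le\inf_{\widetilde\beta}\sup_{\mathcal P}\Ex|\widetilde\beta-\beta|\le\sup_{\mathcal P}\Ex|\widehat\beta-\beta|\le C\,r_{n,S},
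\]
where the infimum is over all estimators.

\medskip
The estimator does not use $B$, $k$ or $L$. With bounded second derivatives, it reaches the parametric rate once $S$ has order $n^{1/10}$. By Markov's inequality, the conservative interval $\widehat\beta\pm Cr_{n,S}/p$ has coverage at least $1-p$ throughout $\mathcal P$ at every sample size, with no requirement that $B$ tend to zero. For $t\ge4$ the upper bound still holds, but we do not determine the minimax rate.

\section{Conclusion}

With bounded monotone sources and homoskedastic errors, the worst-case cost of unknown nonlinearity falls at an exact polynomial rate in the number of sources. Every two additional orders of independence raise the exponent by $2k$, and mutual independence makes the decline exponential. Even with errors that are only uncorrelated, a bound on second derivatives gives a width of order at most $S^{-5}$. Additional sources therefore reduce identification uncertainty quickly, provided that their errors are not shared.

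\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allman, Elizabeth S., Catherine Matias, and John A. Rhodes. 2009. ``Identifiability of Parameters in Latent Structure Models with Many Observed Variables.'' \emph{Annals of Statistics} 37: 3099--3132.

Alon, Noga, L\'aszl\'o Babai, and Alon Itai. 1986. ``A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem.'' \emph{Journal of Algorithms} 7: 567--583.

Cui, Chengyu, and Gongjun Xu. 2026. ``Identifiability of Latent Variable Models with Flexible Latent Distributions.'' arXiv:2611.23052.

Douglas, Jeffrey A. 2001. ``Asymptotic Identifiability of Nonparametric Item Response Models.'' \emph{Psychometrika} 66: 531--540.

Feng, Yingjie. 2023. ``Optimal Estimation of Large-Dimensional Nonlinear Factor Models.'' arXiv:2311.07243.

Geary, R. C. 1942. ``Inherent Relations between Random Variables.'' \emph{Proceedings of the Royal Irish Academy A} 47: 63--76.

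Golub, Gene H., and John H. Welsch. 1969. ``Calculation of Gauss Quadrature Rules.'' \emph{Mathematics of Computation} 23: 221--230.

Hoeffding, Wassily. 1948. ``A Class of Statistics with Asymptotically Normal Distribution.'' \emph{Annals of Mathematical Statistics} 19: 293--325.

Hu, Yingyao. 2025. ``Identification of Multivariate Measurement Error Models.'' arXiv:2512.02970.

Hu, Yingyao, and Susanne M. Schennach. 2008. ``Instrumental Variable Treatment of Nonclassical Measurement Error Models.'' \emph{Econometrica} 76: 195--216.

Jackson, Paul H., and Christian C. Agunwamba. 1977. ``Lower Bounds for the Reliability of the Total Score on a Test Composed of Non-Homogeneous Items: I.'' \emph{Psychometrika} 42: 567--578.

Klepper, Steven, and Edward E. Leamer. 1984. ``Consistent Sets of Estimates for Regressions with Errors in All Variables.'' \emph{Econometrica} 52: 163--183.

Lewbel, Arthur. 1997. ``Constructing Instruments for Regressions with Measurement Error When No Additional Data Are Available, with an Application to Patents and R\&D.'' \emph{Econometrica} 65: 1201--1213.

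Lindsay, Bruce G. 1989. ``Moment Matrices: Applications in Mixtures.'' \emph{Annals of Statistics} 17: 722--740.

Ogut, Burhan, and Michelle Yin. 2026. ``Partial Identification with Multiple Nonlinear Measurements of a Latent Regressor.'' arXiv:2607.12219.

Rao, C. Radhakrishna. 1947. ``Factorial Experiments Derivable from Combinatorial Arrangements of Arrays.'' \emph{Supplement to the Journal of the Royal Statistical Society} 9: 128--139.

Reiers{\o}l, Olav. 1950. ``Identifiability of a Linear Relation between Variables Which Are Subject to Error.'' \emph{Econometrica} 18: 375--389.

Udell, Madeleine, and Alex Townsend. 2019. ``Why Are Big Data Matrices Approximately Low Rank?'' \emph{SIAM Journal on Mathematics of Data Science} 1: 144--160.

Usevich, Konstantin, and Ivan Markovsky. 2016. ``Adjusted Least Squares Fitting of Algebraic Hypersurfaces.'' \emph{Linear Algebra and Its Applications} 502: 243--274.

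Williams, Benjamin. 2019. ``Identification of a Nonseparable Model under Endogeneity Using Binary Proxies for Unobserved Heterogeneity.'' \emph{Quantitative Economics} 10: 527--563.
\par}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{Appendix \Alph{section}.}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proofs}

\subsection{Proof of Proposition 1}

Since $T_+=c_+E$, we have $v_s=\beta c_s$ and $\Cov(M_s,M_+)=c_sc_++\sigma_s^2$. This gives the first identity in \eqref{eq:tau}. An entry of $\Gamma_d(\beta)$ involves at most $2d\le t$ sources, which are independent given $E$. Also $\Ex[M_s\mid E]=T_s$ and $\Ex[M_s^2-\sigma_s^2\mid E]=T_s^2$. The entry is therefore finite and equals $\Ex[T_IT_J]$. A Gram matrix is positive semidefinite, so $\beta\le\beta_d$. Finally, $\Gamma_{j-1}(b)$ is a principal submatrix of $\Gamma_j(b)$, so $\beta_j\le\beta_{j-1}$.

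\subsection{Proof of Theorem 1}

Fix $b>\beta$ with $\Gamma_d(b)$ positive semidefinite. It suffices to bound $\omega=1-\beta^2/b^2$. Put $\delta_s=\omega c_sc_+>0$.

\medskip\noindent\emph{Step 1. A bound on derivatives.}
Let $\mathcal F_j$ be the space of polynomials $f(x)=\sum_{|I|\le j}f_Ix_I$, and let $D_j$ be its dimension, so that $D_d=D$. For $f\in\mathcal F_d$, define
\[
Q(f)=\sum_{I,J}f_If_J\Gamma_d(b)_{IJ}\ge0,\qquad \|f\|^2=\Ex[f(T)^2].
\]
Substitute $M_s^2-\tau_s(\beta)=M_s^2-\tau_s(b)+\delta_s$ in $\Gamma_d(\beta)$ and expand the product. By Proposition 1,
\begin{equation}
\|f\|^2=\sum_I\delta_I\,Q(\partial_If), \label{eq:expand}
\end{equation}
where $\partial_I=\prod_{s\in I}\partial/\partial x_s$. If $I$ is maximal among sets with $f_I\ne0$, its term is $\delta_If_I^2>0$. Hence $\|\cdot\|$ is a norm on $\mathcal F_d$. Applying \eqref{eq:expand} to each $\partial_sf$ gives
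\[
\sum_s\delta_s\|\partial_sf\|^2=\sum_I|I|\,\delta_I\,Q(\partial_If)\le d\|f\|^2 .
\]
Let $\rho\in\mathbb R^S$ satisfy
\begin{equation}
\sum_s\frac{\rho_s^2}{c_sc_+}\le\zeta^2. \label{eq:rho}
\end{equation}
By Cauchy--Schwarz, $\|(\rho\cdot\nabla)f\|\le A\|f\|$, where $A=\zeta\sqrt{d/\omega}$.

\medskip\noindent\emph{Step 2. Stability of an orthonormal basis.}
Choose an orthonormal basis $F=(f_1,\dots,f_D)$ of $\mathcal F_d$ whose first $D_j$ elements span $\mathcal F_j$, for each $j$. Put $\Lambda_j(x)=\sum_{i\le D_j}f_i(x)^2$. Then $\Ex\Lambda_j(T)=D_j$, and $g(x)^2\le\Lambda_j(x)\|g\|^2$ for $g\in\mathcal F_j$.

Since $(\rho\cdot\nabla)^j$ maps $\mathcal F_d$ into $\mathcal F_{d-j}$, the linear functional $f\mapsto(\rho\cdot\nabla)^jf(x)$ has norm at most $A^j\Lambda_{d-j}(x)^{1/2}$. Taylor's formula gives, in Euclidean norm,
\[
|F(x+\rho)-F(x)|\le\sum_{j=1}^d\frac{A^j}{j!}\Lambda_{d-j}(x)^{1/2}
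\]
for every $x$ and every $\rho$ satisfying \eqref{eq:rho}.

Put $\gamma=2d/(S+1)$. Because $2d\le S+1$, we have $\binom S{i-1}\le\gamma\binom Si$ for $1\le i\le d$, and so $D_{d-j}\le\gamma^jD$. Let $\widetilde T$ be any random vector such that $\widetilde T-T$ satisfies \eqref{eq:rho} almost surely. Minkowski's inequality yields
\begin{equation}
\Ex|F(\widetilde T)-F(T)|^2\le D\,(e^{A\sqrt\gamma}-1)^2 . \label{eq:stable}
\end{equation}

\medskip\noindent\emph{Step 3. A dimension count.}
Suppose that all the variables $f_i(\widetilde T)$ lie in a subspace of $L^2$ of dimension at most $D/2$. The variables $f_i(T)$ are orthonormal. By Bessel's inequality, their squared distances from that subspace sum to at least $D/2$. Thus \eqref{eq:stable} implies $e^{A\sqrt\gamma}\ge1+2^{-1/2}>e^{1/2}$. It follows that $A^2\gamma\ge1/4$, that is,
\begin{equation}
\omega\le\frac{8d^2\zeta^2}{S+1}. \label{eq:omega}
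\end{equation}

\medskip\noindent\emph{Step 4. Choice of $\widetilde T$.}
Divide $[-L,L]$ into $N$ equal cells. For part (a), take $N=\lfloor D/(2dk)\rfloor\ge D/(4dk)$. On each cell, replace $\mu_s$ by its Taylor polynomial of degree $k-1$ at the midpoint, and let $\widetilde T_s$ be the resulting function of $E$. Then \eqref{eq:rho} holds with $\zeta=B(L/N)^k/k!$. Each $f_i(\widetilde T)$ is a piecewise polynomial in $E$ of degree at most $d(k-1)$. Such functions form a space of dimension at most $Ndk\le D/2$, so \eqref{eq:omega} gives \eqref{eq:main}. Observationally equivalent models have the same $\beta_d$. Their coefficients therefore satisfy $\beta'/\beta\ge(\beta'/\beta_d)^2\ge1-\Delta$, and $W\le\Delta$.

For part (b), take $N=\lfloor D/2\rfloor\ge D/3$ and replace $\mu_s$ by its value at the midpoint. Each $f_i(\widetilde T)$ is then constant on cells. By monotonicity, the differences $\rho_s=\widetilde T_s-T_s$ have a common sign. Assumption 1 gives $\sum_s|\rho_s|\le c_+L/N$. Since $w=\min_sc_s/c_+$, condition \eqref{eq:rho} holds with $\zeta^2=L^2/(wN^2)$. Substitution in \eqref{eq:omega} completes the proof.

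\subsection{Proof of Corollary 1}

Let $\Sigma=(\sigma_{su})$, $V=\diag(v_s)$ and $\mathcal L=\diag(\Sigma\mathbf 1)-\Sigma$. Then $H=v_+^{-1}V^{-1/2}\mathcal LV^{-1/2}$. The matrix $\Gamma_1(b)$ is block diagonal with blocks $1$ and $b^{-2}v_+V-\mathcal L$. It is positive semidefinite exactly when $b^{-2}\ge\lambda_{\max}(H)$. Nonconstant nondecreasing functions of $E$ have positive covariance, so $\lambda_{\max}(H)>0$ and $\beta_1^{-2}=\lambda_{\max}(H)$.

Given a partition, let $x$ be the indicator vector of one group minus its $v$-weighted mean. Direct calculation gives $x'\mathcal Lx/(v_+x'Vx)=\beta_{sym}^{-2}$. Hence $\beta_1\le\beta_{sym}$.

The error variances cancel in $\mathcal L$, which equals $c_+\diag(c_s)-\Cov(T)$. Thus
\begin{equation}
H=\beta^{-2}(\mathrm{Id}-G),\qquad G_{su}=\frac{\Ex[T_sT_u]}{c_+\sqrt{c_sc_u}}, \label{eq:G}
\end{equation}
and $1-\beta^2/\beta_1^2=\lambda_{\min}(G)\ge0$.

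Suppose $\widetilde T_1,\dots,\widetilde T_S$ lie in a space of dimension at most $p<S$. There are $S-p$ orthonormal vectors $x$ with $\sum_sx_s\widetilde T_s/\sqrt{c_s}=0$. Summing $x'Gx$ over these vectors shows that
\begin{equation}
\text{the $S-p$ smallest eigenvalues of $G$ sum to at most }\sum_s\frac{\Ex(T_s-\widetilde T_s)^2}{c_sc_+}. \label{eq:tail}
\end{equation}
For $k=2$, linear interpolation on $N$ equal cells approximates $\mu_s$ within $Bc_sL^2/(2N^2)$. Centering the interpolants does not increase their mean squared errors, and it places them in a space of dimension at most $N$. Inequality \eqref{eq:tail} with $p=N$ gives the last claim.

\subsection{Two lemmas for the lower bounds}

Let $B\le1$ and $R=2L$. Put $r=1$ when bounding $W$ and $r=t-1$ when bounding $W^*$.

A \emph{design} consists of a random variable $X$ and a sign vector $\xi=\xi(X)\in\{-1,1\}^S$. The variable takes finitely many values $x_1<x_2<\cdots$, with probabilities $\pi_i>0$. These values satisfy $|x_i|\le L-1/5$ and are at least $h$ apart, where $0<h\le1$. For polynomials $p$, we require
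\begin{align}
\Ex[\xi_I\,p(X)]&=0 &&\text{if } 1\le|I|\le t\text{ and }\deg p\le2t-1, \label{eq:D1}\\
\Ex[Xp(X)]&=\Ex[p'(X)] &&\text{if }\deg p\le2r. \label{eq:D2}
\end{align}
Condition \eqref{eq:D2} says that $X$ has standard normal moments through order $2r+1$.

For $|x|\le L$, let $q_s(x)$ be the distribution for source $s$ on $\{-R,0,R\}$ with probabilities
\[
\frac14+\frac{x^2\pm Rx}{2R^2}\ \text{ at }\pm R,\qquad \frac12-\frac{x^2}{R^2}\ \text{ at }0 .
\]
It has mean $x$ and variance $R^2/2$. Each probability is at least $1/8$, and its derivative in $x$, denoted by a dot, is at most $1/R$ in absolute value. For $0<\eta\le h/5$, define
\[
\widetilde q_{is}=q_s(x_i)+\eta\,\xi_s(x_i)\,\dot q_s(x_i).
\]
This is a probability distribution with mean $x_i+\eta\xi_s(x_i)$ and variance $R^2/2-\eta^2$. Write $\bar\xi=\xi_+/S$ and
\[
K_i=\prod_sq_s(x_i),\qquad \widetilde K_i=\prod_s\widetilde q_{is},\qquad \widetilde x_i=x_i+\eta\bar\xi(x_i),\qquad \alpha=(1+\eta^2/S)^{-1}.
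\]
Measures on $\{-R,0,R\}^S$ are identified with their mass functions, and inequalities between them are pointwise. A \emph{$j$-marginal} is a marginal on a set of at most $j$ sources.

\head{Lemma A.1. Two equivalent models.}
(a) The signed measure $\sum_i\pi_i(\widetilde K_i-K_i)$ has zero $t$-marginals, and $\sum_i\pi_i(\alpha\widetilde x_i\widetilde K_i-x_iK_i)$ has zero $r$-marginals.

(b) There is $a_k\in(0,1/5]$, depending only on $k$, with the following property. Suppose $\eta\le a_kBh^k$, and suppose signed measures $P_i$ and $P_i^Y$ satisfy:
\begin{itemize}
\item[(i)] $P_i$ has the $t$-marginals of $\pi_i\widetilde K_i$, and $P_i^Y$ has the $r$-marginals of $\pi_i\alpha\widetilde x_i\widetilde K_i$;
\item[(ii)] $\sum_iP_i=\sum_i\pi_iK_i$ and $\sum_iP_i^Y=\sum_i\pi_ix_iK_i$;
\item[(iii)] $|P_i^Y|\le RP_i$.
\end{itemize}
Then the width being bounded, $W$ or $W^*$, is at least $\eta^2/(4S)$.

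\medskip\noindent\textbf{Proof.}
(a) Fix a set $I$ of sources and values for them, and let $p(x)=\prod_{s\in I}q_s(x)$. If $|I|\le t$, expand $\prod_{s\in I}\{q_s(X)+\eta\xi_s\dot q_s(X)\}$. By \eqref{eq:D1}, its expectation is $\Ex p(X)$. If $|I|\le r$, the same expansion gives
\[
\alpha\,\Ex\Big[(X+\eta\bar\xi)\prod_{s\in I}\{q_s(X)+\eta\xi_s\dot q_s(X)\}\Big]=\alpha\Big\{\Ex[Xp(X)]+\frac{\eta^2}S\Ex[p'(X)]\Big\}.
\]
By \eqref{eq:D2}, this equals $\Ex[Xp(X)]$.

(b) In the first model, $E=X$. Given $X=x_i$, the sources have law $K_i$, and $Y\in\{-R,R\}$ is independent of them with mean $x_i$. All five assumptions hold, with $\mu_s(e)=e$ and coefficient $1$.

In the second model, set
\[
\Pr\{E=\sqrt\alpha\,\widetilde x_i,\ M=z,\ Y=\pm R\}=\tfrac12\{P_i(z)\pm P_i^Y(z)/R\}.
\]
The points $\widetilde x_i$ are more than $h/2$ apart. By (i) and (iii) this defines a probability distribution, and by (ii) it is observationally equivalent to the first model. By (i), the $i$th latent value has probability $\pi_i$. Given that value, any $t$ sources are independent with laws $\widetilde q_{is}$, and $Y$ is independent of any $r$ sources and has mean $\alpha\widetilde x_i=\sqrt\alpha E$. So the required error assumptions hold, and the coefficient is $\sqrt\alpha$. Conditions \eqref{eq:D1} and \eqref{eq:D2} give $\Ex E=0$, $\Ex E^2=1$ and $c_s=\alpha^{-1/2}\ge1$. Also $|T_s|\le L$.

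It remains to supply smooth measurement functions. Fix a smooth $\psi$ supported in $(-1/4,1/4)$ with $\psi(0)=1$. Let $\mu_s(e)=g_s(e/\sqrt\alpha)$, where
\begin{equation}
g_s(x)=x+\eta\sum_i\{\xi_s(x_i)-\bar\xi(x_i)\}\,\psi\Big(\frac{x-\widetilde x_i}h\Big). \label{eq:interp}
\end{equation}
The summands have disjoint supports, $g_s(\widetilde x_i)=x_i+\eta\xi_s(x_i)$, and $\sum_sg_s(x)=Sx$. Moreover, $|g_s'-1|\le2\eta\|\psi'\|_\infty/h$ and $|g_s^{(k)}|\le2\eta\|\psi^{(k)}\|_\infty/h^k$. For small $a_k$, Assumptions 1, 3 and 4 follow. Finally, $1-\sqrt\alpha\ge\eta^2/(4S)$. $\square$

\medskip
Part (a) matches only low-order marginals. The next lemma removes the remaining discrepancy by passing it from each latent value to the next. Put $x_0=x_1$.

\head{Lemma A.2. Matching the full distribution.}
Suppose $x_i-x_{i-1}\le C_0/S$ for all $i$, and $S\eta\le1$. Let $(y_i,\widetilde y_i,j)$ be either $(1,1,t)$ for all $i$, or $(x_i,\alpha\widetilde x_i,r)$ for all $i$. Put $Q_i=\pi_i(\widetilde y_i\widetilde K_i-y_iK_i)$. Let $\Phi$ bound the absolute value of
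\begin{equation}
\sum_{l<i}\pi_l\Big[\widetilde y_l\prod_{s\in I}\{\widetilde q_{ls}-q_s(x)\}-y_l\prod_{s\in I}\{q_s(x_l)-q_s(x)\}\Big] \label{eq:phi}
\end{equation}
for all $i$, all $|I|=j$ and all $x\in[x_{i-1},x_i]$. Then there are signed measures $Q_i^*$ that sum to zero, have the same $j$-marginals as $Q_i$, and satisfy
\begin{equation}
|Q_i^*|\le C\{\pi_iS\eta+(x_i-x_{i-1})S^{j+1}\Phi\}K_i, \label{eq:corr}
\end{equation}
where $C$ depends only on $C_0$ and $L$.

\medskip\noindent\textbf{Proof.}
For a product probability measure $\nu=\prod_s\nu_s$, define
\[
\Pi_x\nu=\sum_{|I|\le j}\ \prod_{s\in I}\{\nu_s-q_s(x)\}\prod_{s\notin I}q_s(x).
\]
The expression is affine in each $\nu_s$, so it extends to a linear map on signed measures. Expanding the braces shows that $\Pi_x\nu$ depends only on the $j$-marginals of $\nu$. The sum over all $I$ would equal $\nu$. Each omitted term has zero $j$-marginals, because it contains more than $j$ factors of total mass zero. Thus $\Pi_x$ also preserves $j$-marginals.

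Let $F_i=\sum_{l\le i}Q_l$, with $F_0=0$, and set
\[
Q_i^*=\Pi_{x_i}F_i-\Pi_{x_{i-1}}F_{i-1}=\Pi_{x_i}Q_i+(\Pi_{x_i}-\Pi_{x_{i-1}})F_{i-1}.
\]
This measure has the $j$-marginals of $Q_i$. The sum over $i$ telescopes, and it vanishes by Lemma A.1(a).

We have $\Pi_{x_i}K_i=K_i$, $|\Pi_{x_i}\widetilde K_i-K_i|\le\{(1+2\eta)^S-1\}K_i$ and $|\widetilde y_i-y_i|\le C\eta$. Hence $|\Pi_{x_i}Q_i|\le C\pi_iS\eta K_i$.

When $\Pi_x\nu$ is differentiated in $x$, the term from a set $I$ and a source $u\notin I$ cancels the term from $I\cup\{u\}$ and $u$, unless $|I|=j$. Therefore
\[
\frac{d}{dx}\Pi_x\nu=\sum_{|I|=j}\sum_{u\notin I}\ \prod_{s\in I}\{\nu_s-q_s(x)\}\;\dot q_u(x)\prod_{s\notin I\cup\{u\}}q_s(x).
\]
Apply this to $F_{i-1}$ by linearity. There are at most $S^{j+1}$ terms, and the first product in each becomes \eqref{eq:phi}. For $x\in[x_{i-1},x_i]$, the remaining factors are bounded in absolute value by
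\[
2\,(1+2C_0/S)^S\prod_{s\notin I}q_s(x_i)\le2e^{2C_0}8^jK_i .
\]
The number of terms is in fact at most $S^{j+1}/j!$, and $8^j/j!\le e^8$. Integration over $[x_{i-1},x_i]$ gives \eqref{eq:corr}. $\square$

\subsection{Proof of Theorem 2}

If $S\ge kt$, then $D\ge S+1>2dk$ and $D\ge(S/d)^d$. Theorem 1(a) gives the upper bounds.

For the lower bound on $W$, take as reference law the uniform distribution on $[-L_0,L_0]$, with $L_0=\sqrt3$. For $W^*$, take the standard normal law and $L_0=\sqrt{8t}$. In both cases $L_0\le L-1/5$, and the reference law satisfies \eqref{eq:D2}. Its Gaussian quadrature rule with $2t$ nodes has positive weights and nodes in $(-L_0,L_0)$. Constants below depend only on $(t,k,L)$.

\medskip\noindent\emph{Step 1. Sign patterns.}
Choose a field $\mathbb F$ of characteristic two with $S\le|\mathbb F|<2S$, and distinct elements $z_1,\dots,z_S$. Consider the vectors
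\[
u_s=(1,z_s,z_s^3,\dots,z_s^{2d-1})\in\mathbb F_2\times\mathbb F^d .
\]
No nonempty set of at most $2d+1$ of them sums to zero. Such a set would have even size, hence size at most $2d$. Its power sums of orders $0,\dots,2d-1$ would all vanish, the positive even orders by squaring. This would contradict the invertibility of a Vandermonde matrix.

Each $\mathbb F_2$-linear functional $\varphi$ gives a pattern $\big((-1)^{\varphi(u_s)}\big)_{s\le S}$. There are $N=2|\mathbb F|^d$ patterns, counted with repetition. Since $t\le2d+1$, the product of between $1$ and $t$ distinct coordinates averages to zero over the patterns.

\medskip\noindent\emph{Step 2. The design.}
Divide $[-L_0,L_0]$ into $J$ equal intervals, and divide each interval into $N$ equal blocks, one for each pattern. Divide each block into $4^t$ equal cells, and let the $x_i$ be the midpoints of the cells. Their spacing is $h=2L_0/(JN4^t)$.

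At the $\ell$th point of a block, $0\le\ell<4^t$, let $\xi$ be $\theta_\ell$ times the pattern of the block. The signs $\theta_\ell$ are defined by $\sum_\ell\theta_\ell z^\ell=\prod_{i=0}^{2t-1}(1-z^{2^i})$. This polynomial has a zero of order $2t$ at $z=1$, which gives Prouhet's identity:
\begin{equation}
\sum_\ell\theta_\ell\,p(\ell)=0\qquad\text{if }\deg p\le2t-1. \label{eq:prouhet}
\end{equation}

To draw $X$, choose a pattern uniformly, then one of its $J$ blocks, then a uniform point of that block. We choose the block probabilities so that, given the pattern, $X$ has the reference moments of orders $0,\dots,2t-1$. First give each block weight $w_0/J$. Then add weights to the $2t$ blocks whose intervals contain the quadrature nodes, solving the $2t$ moment equations. As $J\to\infty$ and $w_0\to0$, this linear system converges to the Vandermonde system for the quadrature weights, uniformly in $N$ and in the pattern. We can therefore fix $J$ and $w_0>0$, depending only on $t$, so that the added weights are positive.

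It follows that $ch\le\pi_i\le Ch$ and $cS^{-d}\le h\le CS^{-d}$. Condition \eqref{eq:D2} holds because the moments match. Condition \eqref{eq:D1} follows from \eqref{eq:prouhet} when $|I|$ is odd. When $|I|$ is even, $\xi_I$ depends only on the pattern, while the conditional mean of $p(X)$ does not, so Step 1 applies.

\medskip\noindent\emph{Step 3. The correction.}
Let $\eta=aBh^k$, where $a\le a_k$ is a small constant. Consider either case of Lemma A.2, and expand the bracket in \eqref{eq:phi} in powers of $\eta$. If $x_l$ is the $\ell$th point of its block, the bracket equals $\eta\theta_\ell p(x_l)+O(\eta^2)$. Here $p$ is a polynomial of degree at most $2t-1$ that is fixed within the block, and $|p(x_l)|\le C|x_l-x|^{j-1}$.

Points in a block have equal probabilities, so by \eqref{eq:prouhet} the first-order terms cancel on every complete block. The sum contains at most one incomplete block, and its points are within $Ch$ of $x$. We may thus take $\Phi=C(\eta^2+\eta h^j)$, and \eqref{eq:corr} becomes
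\[
|Q_i^*|\le C\big(S\eta+S^{j+1}\eta^2+S^{j+1}\eta h^j\big)\pi_iK_i .
\]
Now $\eta\le ah^2$, $h\le CS^{-d}$, and $j+1\le t+1\le4d$. Each term in parentheses is therefore at most $Ca$. For small $a$, we obtain $S\eta\le1$ and $|Q_i^*|\le\pi_iK_i/4$.

Set $P_i=\pi_iK_i+Q_i^*$ using the first case of Lemma A.2, and $P_i^Y=\pi_ix_iK_i+Q_i^*$ using the second. Conditions (i) and (ii) of Lemma A.1 hold by construction. Condition (iii) holds because
\begin{equation}
|P_i^Y|\le(L+\tfrac14)\pi_iK_i\le\tfrac34R\,\pi_iK_i\le RP_i . \label{eq:positive}
\end{equation}
The width is therefore at least $\eta^2/(4S)\ge cB^2S^{-2kd-1}$.

\subsection{Proof of Theorem 3}

Here $d=\lceil S/2\rceil$ and $D\ge2^{S-1}\ge2dk$. Theorem 1(a) gives the upper bounds.

\medskip\noindent\emph{Lower bound for $W$.}
Since $W$ is nondecreasing in $L$, take $L=2$. Let $m=2S+2$ and $N=2^S$. Draw $\ell$ and $j$ independently and uniformly from $\{0,\dots,m-1\}$ and $\{0,\dots,N-1\}$, and put
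\begin{equation}
\Theta=\frac1m\Big\{2\pi\ell+\frac\pi4\Big(1+\frac jN\Big)\Big\},\qquad X=\sqrt2\cos\Theta . \label{eq:polygon}
\end{equation}
Reflect the angles into $[0,\pi]$ without changing their cosines. The $mN$ reflected angles are at least $\pi/(4Nm)$ apart and at least $\pi/(4m)$ from the endpoints. Hence the values of $X$ are at least $h=1/(2Nm^2)$ apart. Consecutive values are at most $9/m$ apart, and $\pi_i=1/(mN)$.

Let $j$ index the $2^S$ sign vectors, and let $\xi$ be the vector so chosen. Given $j$, every trigonometric polynomial in $\Theta$ of degree below $m$ has the same mean as under a uniform angle. This proves \eqref{eq:D1}, and \eqref{eq:D2} with $r=1$.

Take $\eta=aBh^k$ and $P_i=\pi_i\widetilde K_i$. Since $t>S$, Lemma A.1(a) gives $\sum_iP_i=\sum_i\pi_iK_i$. For small $a$, $P_i\ge\frac34\pi_iK_i$. Define $P_i^Y=\pi_ix_iK_i+Q_i^*$ from the second case of Lemma A.2. The direct bound $\Phi=C\eta$ gives $|Q_i^*|\le CS\eta K_i\le Ca\pi_iK_i$. Thus \eqref{eq:positive} holds for small $a$, and Lemma A.1 yields $W\ge cB^2S^{-4k-1}4^{-kS}$.

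\medskip\noindent\emph{Lower bound for $W^*$.}
Now $r=S$. For any design, $P_i=\pi_i\widetilde K_i$ and $P_i^Y=\alpha\widetilde x_iP_i$ satisfy (i) through (iii). It remains to find a design with well-separated points.

For $0\le u\le\sqrt t$, let $J_u$ be the symmetric tridiagonal matrix of size $t+1$ with off-diagonal entries $1,\sqrt2,\dots,\sqrt t$ and diagonal $(0,\dots,0,u)$. Its eigenvalues lie in $[-2\sqrt t,2\sqrt t]$ by Gershgorin's theorem. Its spectral measure at the first coordinate vector has moments $(J_u^i)_{11}$, which do not depend on $u$ for $i\le2t$. At $u=0$ this measure is the Gauss--Hermite rule, so these moments are standard normal.

The eigenvalues solve $g(x)=u$, where $g=\mathrm{He}_{t+1}/\mathrm{He}_t$ is the ratio of monic Hermite polynomials. The Hermite recurrences give
\[
g(x)=x-\mathrm{He}_t'(x)/\mathrm{He}_t(x),\qquad g'(x)=t+1-xg(x)+g(x)^2 .
\]
By the first formula, $g$ increases from $-\infty$ to $\infty$ on each branch. By the second, $g'\le5t$ wherever $0\le g\le\sqrt t$. The eigenvalues for all the values $u=j2^{-S}\sqrt t$, $0\le j<2^S$, are therefore at least $h=2^{-S}/(5\sqrt t)$ apart.

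Draw $j$ uniformly, draw $X$ from the corresponding spectral measure, and let $\xi$ be the $j$th sign vector. This is a design. With $\eta=a_kBh^k$, Lemma A.1 gives $W^*\ge cB^2S^{-k-1}4^{-kS}$, which implies the stated bound.

\subsection{Proof of Proposition 2}

Use \eqref{eq:polygon} with $N=S$, so that $h=1/(2Sm^2)$. Put $V=\sqrt2\sin\Theta$, $\widetilde X=X+\eta V/S$ and $\alpha=(1+\eta^2/S^2)^{-1}$. In both models, the observed variables take values in $\{-2,2\}$ and are mutually independent given $X$. In the first model all have conditional mean $X$. In the second, $Y$ has conditional mean $\alpha\widetilde X$, and source $s$ has conditional mean $T_s=X+\eta V\mathbf 1\{s=j+1\}$.

The conditional probability of any vector of source values is a multilinear polynomial $f$ in the source means. Put $p(x)=f(x,\dots,x)$. Then $f(T)=p(X)+\eta V\partial_{j+1}f(X,\dots,X)$. All the trigonometric polynomials below have degree less than $m$, so terms odd in $V$ have mean zero given $j$. Hence
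\[
\Ex f(T)=\Ex p(X),\qquad \Ex[\widetilde Xf(T)]=\Ex[Xp(X)]+\frac{\eta^2}{S^2}\Ex[V^2p'(X)].
\]
The derivative of $Vp(X)$ with respect to $\Theta$ is $Xp(X)-V^2p'(X)$, and it has mean zero. Thus $\alpha\Ex[\widetilde Xf(T)]=\Ex[Xp(X)]$, and the models are observationally equivalent.

Take $E=X$ in the first model and $E=\sqrt\alpha\widetilde X$ in the second. Both are standardized, the coefficients are $1$ and $\sqrt\alpha$, and the second model has $c_s=\alpha^{-1/2}$. For $\eta=aBh^k$ with $a$ small, the interpolation \eqref{eq:interp} applies with $V\mathbf 1\{s=j+1\}$ in place of $\xi_s$. The width is at least $\eta^2/(4S^2)\ge cB^2S^{-6k-2}$.

\subsection{Proof of Theorem 4}

Let $|I|\le t-1$. By conditional independence, $\Ex[\varepsilon M_I]=0$. Likewise, $\Ex[U_sM_I]$ equals $\sigma_s^2\Ex[M_{I\setminus s}]$ for $s\in I$ and is zero otherwise. So $Z_I$ is uncorrelated with every error. It follows that $\Cov(Y,Z_I)=\beta\Ex[EZ_I]$ and $\Cov(M_+,Z_I)=c_+\Ex[EZ_I]$, which proves \eqref{eq:iv}.

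Suppose that all these covariances vanish. Then $\Ex[ET_I]=\sum_{s\in I}c_s\Ex[T_{I\setminus s}]$ for $2\le|I|\le t-1$. The same equality holds for $|I|\le1$ by definition. By linearity,
\[
\Ex[Ef(T)]=\sum_sc_s\Ex[\partial_sf(T)]\qquad\text{for }f(x)=\prod_{s=1}^{t-1}(L+x_s/c_s).
\]
At $x=T$ each factor lies in $[0,2L]$, so $c_s\partial_sf(T)\ge f(T)/(2L)$ for $s\le t-1$. Since $E\le L$,
\[
L\,\Ex f(T)\ge\frac{t-1}{2L}\,\Ex f(T).
\]
The factors are nonnegative nondecreasing functions of $E$, each with mean $L$. Chebyshev's association inequality gives $\Ex f(T)\ge L^{t-1}>0$. Therefore $t\le2L^2+1$.

For larger $t$, some covariance is nonzero, and \eqref{eq:iv} determines $\beta$. The last assertion of the theorem follows from the lower bound for $W^*$ in Theorem 2, since $W^*$ is nondecreasing in $B$.

\subsection{Proof of Theorem 5}

Let $\theta$ be the average of the largest $\lceil S/2\rceil$ eigenvalues of $H$. Piecewise Taylor approximation on $N=\lfloor S/(2k)\rfloor$ equal cells uses a space of dimension at most $\lfloor S/2\rfloor$. By \eqref{eq:G} and \eqref{eq:tail},
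\[
0\le\beta^{-2}-\theta\le\frac{2}{\beta^2S}\Big\{\frac{B}{k!}\Big(\frac LN\Big)^k\Big\}^2\le CB^2S^{-2k-1}.
\]

Each sample covariance has root mean squared error at most $Cn^{-1/2}$, and so does $\widehat v_+/S$. After truncation, $\widehat v_s$ and $\widehat v_+/S$ lie in $[1/4,4]$, as do their population values. The entries of $\widehat H$ therefore have root mean squared error at most $C/(S\sqrt n)$ off the diagonal and $C/\sqrt n$ on it. Thus $\Ex\|\widehat H-H\|_F^2\le CS/n$.

By the Hoffman--Wielandt inequality, the squared differences between the ordered eigenvalues of $\widehat H$ and $H$ sum to at most $\|\widehat H-H\|_F^2$. The average of the largest $\lceil S/2\rceil$ eigenvalues is consequently estimated with root mean squared error at most $Cn^{-1/2}$. Truncation does not increase the distance to $\beta^{-2}$, and $x\mapsto x^{-1/2}$ is Lipschitz on $[1/4,4]$. This proves the upper bound.

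For the lower bound, take the two models constructed for $W$ in Theorem 2 with $L=2$. Their observed variables are bounded by $4$, so both belong to $\mathcal P$. They are observationally equivalent, so every estimator has risk at least $cB^2S^{-2k-1}$ at one of them.

Next change the coefficient in the linear model from $1$ to $1-1/(2\sqrt n)$, keeping $Y$ binary. The conditional probabilities of $Y$ are at least $1/4$ and change by at most $1/(8\sqrt n)$. Even if $E$ is observed, the Kullback--Leibler divergence between the two samples is at most $1/8$. Le Cam's two-point inequality gives a risk of at least $cn^{-1/2}$. The larger of the two lower bounds is at least half their sum, which completes the proof.

\end{document}
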